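# The Speed Limit of Stable, Layer-Independent Unfolding Schemes: Exact Linear Rates and the Sufficiency of Order Two

Claude

*Autonomous unpublished manuscript*

## Abstract

High-order deep unfolding wraps a multistep scheme around a layer in order to speed it up. We determine the best linear rate of such a scheme under two requirements. It must serve every layer with a given Lipschitz constant, and the network's Lipschitz constant in its input must be subexponential in the depth. The rate is measured on layers whose linearization has spectrum in $[-c,c]$, where plain iteration has rate $c$. For nonexpansive layers the optimal rate is

$$\exp\Big(-\frac{\pi(1-c^2)}{4\,\mathrm{AGM}(1,c^2)}\Big)\ \ge\ c^{\pi/2},$$

where AGM is the arithmetic–geometric mean. In particular, the rate cannot be squared. For $c$-Lipschitz layers the optimal rate is also explicit, and it is at least $c^{2.7995\ldots}$. Both exponents are sharp as $c\to1$. In high dimension, these limits bind every adaptive scheme that has locally Lipschitz update rules and accesses the layer only by evaluating it. A scheme of order two with periodic scalar coefficients comes arbitrarily close to them, and it converges globally whenever the layer has a fixed point.

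## Introduction

Our starting point is the sparse recovery problem

$$\min_{x\in\mathbb R^n}\ \tfrac12\|y-\Phi x\|_2^2+\lambda\|Dx\|_1,\tag{1}$$

with $D$ orthogonal. A deep unfolding network (DUN) approaches it by repeating a layer such as

$$G(x)=D^\top\eta_\theta\big(D(x+W(y-\Phi x))\big),\tag{2}$$

where $\eta_\theta$ is soft thresholding. The choice $W=\tau\Phi^\top$, $\theta=\tau\lambda$ gives ISTA, and learning $W$ and $\theta$ gives LISTA.

Two numbers describe such a layer. Its global Lipschitz constant $R$ governs how perturbations propagate. The spectral radius $c$ of its Jacobian at the solution governs how fast plain iteration converges. ISTA with $0<\tau\le2/\|\Phi\|^2$ has $R\le 1$, and typically $c<1$ even when $\Phi$ has fewer rows than columns.

### Algorithms and Theories of Deep Unfolding

LISTA is due to Gregor and LeCun (2010). Chen et al. (2018) proved its linear convergence under coherence assumptions, and Liu et al. (2019) showed that analytically chosen weights suffice for this. Chen et al. (2021) improved the rate with momentum and with instance-dependent parameters.

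Kong et al. (2022) read a layer as an Euler step for $\dot x=G(x)-x$. Their HNO architecture replaces that step by an explicit linear multistep scheme with learned coefficients, and is intended for use with any layer. For one family of layers they state that order two nearly squares the rate. Their experiments show little further gain at order three.

### Motivation and Main Contributions

If only speed on a real spectrum matters, the best scheme is Chebyshev iteration. However, acceleration can make a nonlinear iteration exponentially sensitive to perturbations (Attia and Koren 2021). For a network, this means an exploding Lipschitz constant. This leads to the following question.

*How much can a scheme of arbitrary order improve the rate of a layer while remaining stable for all layers, and what order is needed?*

We answer it exactly, for $0<c\le R\le1$ with $c<1$.

- **Order two suffices.** Take any multistep network with fixed scalar coefficients. An order-two network of the same depth matches, to any accuracy, both its linearized behavior and its worst-case Lipschitz constant over $R$-Lipschitz layers (Theorem 1).
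- **Adaptivity does not help.** In high dimension, the pairs of accuracy and sensitivity achievable with locally Lipschitz update rules are exactly those achievable by one real polynomial. This holds at every finite depth (Theorem 2).
- **The optimal rate is explicit.** We solve the resulting extremal problem (Theorem 3) and obtain the best linear rate under subexponential sensitivity (Theorem 4). The rate $c$ can be raised at most to the power $\pi/2$ when $R=1$, and at most to the power $2.7995\ldots$ when $R=c$.
- **The construction applies to (1).** It approaches the optimal rate for $R=1$ on nondegenerate instances, and is $O(T)$-Lipschitz in $y$ at depth $T$ (Corollary 1).

The lower bounds concern schemes that must serve a whole class of layers. They do not cover matrices trained for one particular $\Phi$, so they do not contradict the coherence-based results above.

## Related Work

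### Speed and Stability of First-Order Methods

Without a stability constraint, the Chebyshev rate is optimal for symmetric linear equations (Nemirovsky 1992). Ugrinovskii, Petersen, and Shames (2023) give a control-theoretic proof for stationary methods. On general contractions, the worst-case linear rate of plain iteration cannot be improved (Park and Ryu 2022).

Between these extremes, Lessard, Recht, and Packard (2016) and Cyrus et al. (2018) trade speed against robustness to gradient errors. Van Scoy and Lessard (2025) optimize a local rate subject to global convergence, and Hernanz (2026) studies the best rate constant of heavy-ball momentum. Those works concern the convergence of one trajectory, whereas our constraint compares two trajectories.

The closest work is by Attia and Koren (2021). They proved that Nesterov's method is exponentially unstable by prescribing curvatures along its trajectory, an idea we reuse. Attia and Koren (2022) later combined near-optimal speed with stability at a prescribed perturbation size. That guarantee is not a Lipschitz bound. Neither paper determines the best rate of a Lipschitz-stable method.

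### Stability Regions of Numerical Schemes

The link between nonlinear contractivity and discs in the stability region is classical (Dahlquist and Jeltsch 1979). So is the use of function theory to compare explicit schemes (Jeltsch and Nevanlinna 1981). Our extremal problem asks for boundedness on a disc and decay on a real interval at the same time.

We realize its solution through the lattice factorization of lossless filters (Vaidyanathan 1993), which also underlies quantum signal processing (Motlagh and Wiebe 2024). Reductions of general first-order methods to a canonical form in high dimension appear, for a different problem, in Montanari and Wu (2022).

## A Lattice Architecture of Order Two

Throughout, $0<c\le R\le1$ and $c<1$. Vector norms are Euclidean and matrix norms are spectral. For a real polynomial $p$, write

$$\|p\|_{\mathrm{int}}=\max_{u\in[-c,c]}|p(u)|,\qquad \|p\|_{\mathrm{disc}}=\max_{u\in\mathbb C,\ |u|\le R}|p(u)|.$$

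### From Multistep Networks to Polynomials

An HNO network of order $r$ is a recursion

$$x_{t+1}=\sum_{i<r}\xi_{t,i}\,x_{t-i}+\sum_{i<r}\zeta_{t,i}\big(G(x_{t-i})-x_{t-i}\big),\qquad \sum_{i<r}\xi_{t,i}=1,\tag{3}$$

with scalar coefficients and no terms of negative index. It preserves fixed points of $G$. If $G$ has Jacobian $A$ at a fixed point, then $x_0\mapsto x_N$ has Jacobian $p(A)$ there, where $\deg p\le N$ and $p(1)=1$. We call $p$ the *polynomial of the network*.

Let $M_u$ be the real $2\times2$ matrix of multiplication by $u\in\mathbb C$. The layers $x\mapsto M_ux$ with $|u|\le R$ show that the worst-case Lipschitz constant of $x_0\mapsto x_N$ is at least $\|p\|_{\mathrm{disc}}$. On nonlinear layers it can be much larger, depending on how $p$ is realized.

### The Lattice Network

Take angles $\varphi_0,\dots,\varphi_N$. Put $C_t=\cos\varphi_t$ and $S_t=\sin\varphi_t$, and let $Q_t$ be the rotation by $\varphi_t$. Define polynomials by

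$$\binom{e_0}{f_0}=\binom{C_0}{S_0},\qquad \binom{e_{t+1}}{f_{t+1}}=Q_{t+1}\binom{u\,e_t/R}{f_t},$$

and put $\epsilon_t=e_t(1)$. Suppose that every $\epsilon_t$ is nonzero. The *lattice network* keeps two vector registers, starting from $E_0=C_0x_0$ and $F_0=S_0x_0$:

$$x_t=\frac{E_t}{\epsilon_t},\qquad \binom{E_{t+1}}{F_{t+1}}=Q_{t+1}\binom{\epsilon_tG(x_t)/R}{F_t}.\tag{4}$$

If $S_1,\dots,S_{N-1}\ne0$, the register $F_t$ can be eliminated. This gives

$$x_{t+1}=(1-\beta_t-\gamma_t)x_t+\beta_tG(x_t)+\gamma_tG(x_{t-1}),\tag{5}$$

where

$$\beta_t=\frac{C_{t+1}\epsilon_t}{R\epsilon_{t+1}},\qquad \gamma_0=0,\qquad \gamma_t=-\frac{S_{t+1}\epsilon_{t-1}}{RS_t\epsilon_{t+1}}\quad(t\ge1).$$

The weights sum to one because (4) with $G=\mathrm{id}$ gives $x_t=x_0$. Thus (5) is a case of (3) with $r=2$, and its polynomial is $e_N/\epsilon_N$. Unlike the simplified 2NO rule of Kong et al. (2022), it reuses the previous value of the layer.

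**Theorem 1 (Sufficiency of Order Two).** *Let $\deg p\le N$, $p(1)=1$ and $K=\|p\|_{\mathrm{disc}}$. For every $\delta>0$ there is a depth-$N$ network (5) with the following properties.*

- *Its polynomial $\tilde p$ satisfies $\|\tilde p-p\|_{\mathrm{disc}}\le\delta$.*
- *The map $x_0\mapsto x_N$ is $(K+\delta)$-Lipschitz for every $R$-Lipschitz layer. If $R=K=1$, it is $1$-Lipschitz.*

All proofs are in the Appendix.

## Theoretical Analysis

We first enlarge the class of competitors far beyond (3).

**Definition 1.** An *adaptive network* of depth $T$ on $\mathbb R^n$ consists of locally Lipschitz maps $\Psi_0,\dots,\Psi_T$. Given a layer $G$ and an input $z$, it tries to solve $x=G(x)+z$ by computing

$$x_t=\Psi_t\big(z,G(x_0),\dots,G(x_{t-1})\big),\qquad \mathcal N_G(z)=x_T.$$

- Its *sensitivity* is the supremum of the Lipschitz constant of $\mathcal N_G$ over all layers $G=\nabla g$ with $g\in C^\infty$ and $\|\nabla^2g\|\le R$.
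- Its *error* is the supremum of $\|\mathcal N_A((I-A)x)-x\|/\|x\|$ over $x\ne0$ and symmetric matrices $A$ with $\|A\|\le c$.

The maps $\Psi_t$ may be arbitrary locally Lipschitz neural networks, with no bound on their size or weights. The layers in the definition are gradient steps $\mathrm{id}-\tau\nabla f$. The case $R=1$ corresponds to convex $L$-smooth $f$ with $\tau=2/L$. The case $R=c$ corresponds to $f$ that is also $\mu$-strongly convex, with $\tau=2/(L+\mu)$ and $c=(L-\mu)/(L+\mu)$.

**Theorem 2 (Exact Reduction).** *Fix $T$ and $K,\varepsilon>0$. The following are equivalent.*

1. *In infinitely many dimensions there is an adaptive network of depth $T$ with sensitivity at most $K$ and error at most $\varepsilon$.*
2. *Some real polynomial $q$ of degree at most $T$ satisfies $\|q\|_{\mathrm{disc}}\le K$ and $\|1-(1-u)q\|_{\mathrm{int}}\le\varepsilon$.*

*Statement 1 still implies statement 2 for randomized networks, if the sensitivity bound holds for every seed and the error bound holds in root mean square.*

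This singles out the following quantity.

**Definition 2.** The *stable rate* is

$$\rho_\star(c,R)=\inf\Big\{\|p\|_{\mathrm{int}}^{1/N}:\ N\ge1,\ \deg p\le N,\ p(1)=1,\ \|p\|_{\mathrm{disc}}\le1\Big\}.$$

To evaluate it, fix $b\in(0,1)$ and define $w=w_b(\xi)$ by

$$\frac{1-w}{1+w}=\frac{\sqrt b}{1-b}\cdot\frac{1-\xi}{\sqrt\xi}.\tag{6}$$

This function increases from $0$ to $\infty$ on $[b,1/b)$. Let $d$ and $\xi_0$ be the points where it equals $c^2/R^2$ and $1/R^2$, respectively. Put

$$H(s)=\frac{\sqrt{b(1-b^2)(1-bd)}}{1+b}\cdot\frac{1+s}{(1-bs)\sqrt s\,\sqrt{s-b}\,\sqrt{s-d}},$$

$$k(b)=\int_0^b|H(s)|\,ds,\qquad \ell(b)=\int_d^{\xi_0}H(s)\,ds.$$

**Theorem 3 (Value of the Stable Rate).**

*(a) The stable rate is*

$$\rho_\star(c,R)=\begin{cases}\exp\Big(-\dfrac{\pi(1-c^2)}{4\,\mathrm{AGM}(1,c^2)}\Big),&R=1,\\[3mm] \dfrac{c}{1+\sqrt{1-c^2}},&R^2+c^2\le1,\\[3mm] e^{-\ell(b)/2},&\text{otherwise.}\end{cases}$$

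*In the last case, $b$ is any solution of $k(b)=\ell(b)$, and a solution exists.*

*(b) If $\deg p_N\le N$, $p_N(1)=1$ and $\|p_N\|_{\mathrm{disc}}\le e^{o(N)}$, then $\liminf\|p_N\|_{\mathrm{int}}^{1/N}\ge\rho_\star(c,R)$.*

*(c) For all $c\in(0,1)$, we have $\rho_\star(c,1)\ge c^{\pi/2}$ and $\rho_\star(c,c)\ge c^{\omega}$, where*

$$\omega=\frac{\pi}{2\max_{0\le x\le\pi/2}x\cos x}=2.7995\ldots$$

*As $c\to1$, the ratio $\log\rho_\star/\log c$ tends to $\pi/2$ and to $\omega$, respectively.*

We can now state the main result.

**Theorem 4 (Speed Limit).**

*(a) Suppose that for each $T$ there are adaptive networks of depth $T$, in infinitely many dimensions, with sensitivity at most $K_T=e^{o(T)}$ and error at most $\varepsilon_T$. Then $\liminf\varepsilon_T^{1/T}\ge\rho_\star(c,R)$.*

*(b) For every $\rho>\rho_\star(c,R)$ there are a scheme (5) with periodic coefficients and a constant $C$, both depending only on $c,R,\rho$, with the following properties.*

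- *From the same starting point, the depth-$T$ outputs for two $R$-Lipschitz layers $G,G'$ differ by at most $CT\sup\|G-G'\|$. If $R<1$, the factor $T$ can be dropped.*
- *Applied to $G+z$ from $x_0=0$, the scheme has sensitivity at most $CT$ and error at most $C\rho^T$.*
- *If an $R$-Lipschitz layer has a fixed point, then from every start the iterates converge to a fixed point $x_\infty$. If the layer is differentiable at $x_\infty$ with Jacobian spectrum in $[-c,c]$, then $\limsup\|x_T-x_\infty\|^{1/T}\le\rho$.*

So a stable scheme can square the rate when the layers contract globally at a rate $c$ close to one. It can never do so when it must tolerate all nonexpansive layers.

**Corollary 1 (Sparse Recovery).** *Let $G$ be the ISTA layer for (1), with $0<\tau\le2/\|\Phi\|^2$. Let $x_*$ be a solution, and put $\Xi=\Phi D^\top$ and $S=\operatorname{supp}(Dx_*)$. Assume that*

$$|\Xi_i^\top(y-\Phi x_*)|<\lambda\quad(i\notin S),\qquad \|I-\tau\,\Xi_S^\top\Xi_S\|\le c.$$

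*For any $\rho>\rho_\star(c,1)$, the scheme of Theorem 4(b) with $R=1$ converges to $x_*$ from every start, at asymptotic rate at most $\rho$. Its depth-$T$ output is $CT\tau\|\Phi\|$-Lipschitz in $y$ on the whole input space.*

For networks of the form (3), planar LISTA layers already enforce the disc constraint. Take $\Phi=D=I_2$, $W=I-M_u$ and $x_0=0$ in (2). Since $\eta_\theta-\mathrm{id}$ is bounded, the output at $sy$, divided by $s$, tends to $(I-p(M_u))y$ as $s\to\infty$. The Lipschitz constant in $y$ is therefore at least $|1-p(u)|$, and Theorem 3(b) applies.

## Numerical Illustration

The table evaluates the closed forms of Theorem 3. It does not report a training experiment.

| Plain rate $c$ | Stable rate $\rho_\star(c,1)$ | $\log\rho_\star/\log c$ | Chebyshev rate |
|---|---|---|---|
| 0.5 | 0.3498 | 1.515 | 0.2679 |
| 0.9 | 0.8476 | 1.569 | 0.6268 |
| 0.99 | 0.9843 | 1.571 | 0.8676 |

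The exponent is close to $\pi/2$ even for moderate $c$. Most of the Chebyshev gain on ill-conditioned problems is unavailable to a stable scheme.

## Conclusion and Further Work

For layer-independent schemes with subexponential sensitivity, we have found the optimal linear rate and shown that order two approaches it.

Three matters remain open. Our periods grow as $\rho$ approaches $\rho_\star$, and we have not quantified this growth. On nonlinear layers our rate is asymptotic. Finally, our lower bounds use smooth gradient layers or LISTA layers with nonsymmetric weights, so the optimal constant for ISTA layers alone may be better.

## Appendix

### A. Proof of Theorem 1

**Factorization.** We show that every real $P$ with $\deg P\le N$ and $\|P\|_{\mathrm{disc}}\le1$ equals $e_N$ for suitable angles. Put $\zeta=u/R$. By the Fejér–Riesz theorem, there is a real $\hat P$ of degree at most $N$ with $|P|^2+|\hat P|^2=1$ on $|\zeta|=1$. Write $(P,\hat P)^\top=\sum_jv_j\zeta^j$.

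If $N\ge1$, the coefficient of $\zeta^N$ in this identity gives $v_0^\top v_N=0$. Choose $Q_N$ so that $Q_N^\top$ sends $v_N$ to the first axis and $v_0$ to the second. Apply $Q_N^\top$ and divide the first component by $\zeta$. The result has degree at most $N-1$ and unit norm on the circle. Induction ends at a constant unit vector $(C_0,S_0)^\top$.

**Stability.** Let $\Delta$ denote the difference between two runs of (4). An $R$-Lipschitz layer satisfies $\|\epsilon_t\Delta G(x_t)/R\|\le\|\Delta E_t\|$. Hence $\|\Delta E_t\|^2+\|\Delta F_t\|^2$ is nonincreasing, and

$$\|\Delta x_N\|\le\|\Delta x_0\|/|\epsilon_N|.$$

**Choice of angles.** Factor $P=p/K$, so that $\epsilon_N=1/K$. Each $\epsilon_t$ is a trigonometric polynomial in $\varphi_0,\dots,\varphi_t$, and equals $R^{-t}\neq0$ when these angles vanish. An arbitrarily small perturbation therefore makes all $\epsilon_t$ and $S_1,\dots,S_{N-1}$ nonzero. It changes $e_N/\epsilon_N$ and $1/|\epsilon_N|$ arbitrarily little.

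If $R=K=1$, then $\epsilon_N=\cos(\varphi_0+\dots+\varphi_N)$. In this case perturb $\varphi_0,\dots,\varphi_{N-1}$ and adjust $\varphi_N$ to keep the sum fixed. This preserves $\epsilon_N=1$. ∎

### B. Proof of Theorem 2

Assume statement 2, and factor $q/K=e_T$ as above. Start from $(E_0,F_0)=(C_0z,S_0z)$, apply $Q_{t+1}$ to $(G(E_t)/R,F_t)$ at step $t$, and output $KE_T$. The same energy argument gives sensitivity at most $K$. On a linear layer the output is $q(A)z$, so the error is at most $\varepsilon$.

Now assume statement 1. Fix a finitely supported probability measure $\nu$ on $(-c,c)$. We will find a real $q$ of degree at most $T$ with

$$\|q\|_{\mathrm{disc}}\le K,\qquad \int\big(1-(1-u)q(u)\big)^2\,d\nu(u)\le\varepsilon^2.\tag{7}$$

This suffices. The polynomials satisfying the first constraint form a compact convex set. The integral is convex in $q$ and linear in $\nu$. The minimax theorem therefore gives, for each finite subset of $(-c,c)$, one such $q$ with $|1-(1-u)q|\le\varepsilon$ on that subset. Compactness and continuity then give statement 2.

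Below, $n\to\infty$ with $T,K,c,R,\nu$ fixed, and $\overline{\operatorname{tr}}=n^{-1}\operatorname{tr}$.

**Step 1: A random instance.** Let $\Lambda$ be diagonal, with entries in the support of $\nu$ and empirical distribution tending to $\nu$. Take independently:

- a Haar orthogonal matrix $O$;
- a vector $X\sim N(0,I_n)$;
- a polynomial $P$ on $\mathbb R^n$ of degree at most $2T$, with independent coefficients uniform on $[-1,1]$.

Put $h(x)=e^{-\|x\|^2}P(x)$ and

$$A=O\Lambda O^\top,\qquad z=O(I-\Lambda)X,\qquad G(x)=Ax+\delta_n\,O\nabla h(O^\top x).$$

Choose $\delta_n>0$ so small that $\sup\|\nabla G\|<R$, $\sup\|\nabla G-A\|\le1/n$, and

$$\mathbb E\|\mathcal N_G(z)-OX\|^2\le\varepsilon^2n+1.\tag{8}$$

The last condition can be met by dominated convergence. Indeed, $\mathcal N_G(z)\to\mathcal N_A(z)$ as $\delta_n\to0$. Also $\|\mathcal N_G(z)\|\le K\|z\|+\|\mathcal N_G(0)\|$, and the last term is bounded by continuity.

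Only the average error for $(A,z)$ is used here. For a randomized network, first fix a seed for which this average squared error is at most $\varepsilon^2n$.

**Step 2: Linearization.** The *queries* are $x_0,\dots,x_{T-1}$, and their *answers* are the values of $G$. Call a query *new* if it differs from all earlier ones.

At any $T$ or fewer distinct points, the gradients of $h$ can be prescribed freely. To see this, use the polynomials $\langle v,x-x_i\rangle\prod_{l\ne i}\|x-x_l\|^2$. So if the coefficients of $P$ were Gaussian, the answer to a new query would be a nondegenerate Gaussian given $O$ and the past. The uniform law is absolutely continuous with respect to the Gaussian law. Hence, on each pattern of repeated queries, the joint law of $z$ and the new answers is absolutely continuous.

Fix a pattern. Regard each $\Psi_t$ as a function of these variables alone, by substituting the earlier answer for each repeated one. By Rademacher's theorem, these functions are almost surely differentiable at the observed values. Locally Lipschitz functions have equal derivatives almost everywhere on the set where they agree. So, almost surely, a repeated query has the same derivative as the query it repeats.

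Let $\tilde G$ be any smooth layer that agrees with $G$ at the queries, with Jacobian $M_s$ at each new query $x_s$. Move $z$ by $v$. By induction on $t$, a repeated query separates from its original by $o(\|v\|)$, and this affects later queries by $o(\|v\|)$. The chain rule now shows that $\mathcal N_{\tilde G}$ has derivative

$$J\big((M_s)_s\big)=\sum_{j\ge0}\ \sum_{s_1<\dots<s_j}B_{T,s_j}M_{s_j}B_{s_j,s_{j-1}}\cdots M_{s_1}B_{s_1,*}\tag{9}$$

at $z$. The indices run over the new queries, and the term with $j=0$ is $B_{T,*}$. The matrices $B$ are partial derivatives of the reduced maps, with $*$ denoting the input. They depend only on the *transcript* $Y$, the matrix whose columns are $z$, the queries and the answers.

**Step 3: All Jacobians are allowed.** Write $G=\nabla g$, and let the $M_s$ be symmetric with $\|M_s\|<R$. Add to $g$ the terms

$$\tfrac12\chi(\|x-x_s\|)\,\big\langle x-x_s,\ (M_s-\nabla^2g(x_s))(x-x_s)\big\rangle.$$

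Here $\chi$ is a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$, with small support and small $\sup_r(|r\chi'|+|r^2\chi''|)$. A slowly varying function of $\log r$ has these properties.

Near $x_s$, the new Hessian is arbitrarily close to a convex combination of $M_s$ and $\nabla^2g(x_s)$. The new layer is therefore admissible, has the same transcript, and has Jacobian $M_s$ at $x_s$. Thus $\|J\|\le K$. By continuity this also holds when $\|M_s\|\le R$.

Symmetry can be dropped. If $\|v'\|\le R\|v\|$, a multiple of a Householder reflection, of norm at most $R$, sends $v$ to $v'$. For a fixed input vector, each $M_s$ acts on just one vector in the recursion behind (9), so it can be replaced by such a matrix. Consequently,

$$\big\|J\big((M_s)_s\big)\big\|\le K\quad\text{for all real matrices with }\|M_s\|\le R.\tag{10}$$

Replace each $M_s$ by $\pm M_s$ and average against a product of the signs. This isolates any one term of (9), which therefore has norm at most $K$. Choose its $M_s$ of rank one so as to align top singular vectors. It follows that the product of the norms of its $B$ factors is at most $KR^{-j}$.

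So $J$ is a sum of at most $2^T$ terms, each a bounded scalar times a product whose $B$ factors have norm at most one. Write $J(M)$ when all $M_s=M$. In particular, $\nabla\mathcal N_G(z)=J(A)+O(1/n)$ in norm.

**Step 4: Decoupling the eigenvectors.** We use the standard Haar conditioning property (see Rangan, Schniter, and Fletcher 2019). Suppose $O$ is observed through finitely many products $Ov$ and $O^\top v$, with each $v$ determined by the past. Then its conditional law is uniform on the orthogonal matrices consistent with the observations.

Given $X$ and $P$, the run can be generated in this way. Put $Z=O^\top Y$. Given $(Y,Z)$, the matrix $O$ is thus uniform subject to $OZ=Y$.

Let $Y'$ be the image of $Y$ under an independent Haar matrix. Choose an orthogonal $Q$, depending only on $(Y,Y')$, that sends $Y$ to $Y'$ and fixes the orthogonal complement of their columns. Put $\tilde O=QO$.

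Given $(Y,Z)$, the matrix $Y'$ is uniform on the orbit of $Z$, and $\tilde O$ is uniform subject to $\tilde OZ=Y'$. Hence $\tilde O$ is Haar and independent of $Y$. Moreover, $\tilde O-O$ has rank at most $4T+2$. Replacing $O$ by $\tilde O$ in the normalized trace of a bounded product of bounded length therefore changes it by $O(1/n)$.

**Step 5: A scalar polynomial.** We use asymptotic freeness under Haar orthogonal conjugation (Collins and Śniady 2006), together with the formula for alternating moments of free variables (Nica and Speicher 2006, Theorem 14.4). For real matrices $B_0,\dots,B_j,\Lambda',\Pi$ of norm at most one, and $\tilde B_i=\tilde O^\top B_i\tilde O$, they give

$$\mathbb E\,\overline{\operatorname{tr}}\big(\tilde B_j\Lambda'\tilde B_{j-1}\cdots\Lambda'\tilde B_0\Pi\big)=\sum_{i=0}^j\chi_i\,\overline{\operatorname{tr}}(\Lambda'^{\,i}\Pi)+o(1).$$

Each $\chi_i$ is a fixed polynomial in the normalized traces of products of the $B$'s and of $\Lambda',\dots,\Lambda'^{\,j}$. The remainder is uniform in the matrices, because every sequence of them has a subsequence along which all joint moments converge.

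Apply this to each term of (9), conditionally on $Y$, and then average. We obtain real polynomials $q_{n,\Lambda'}$ of degree at most $T$ such that

$$\mathbb E\,\overline{\operatorname{tr}}\big(\tilde O^\top J(\tilde O\Lambda'\tilde O^\top)\tilde O\,\Pi\big)=\overline{\operatorname{tr}}\big(q_{n,\Lambda'}(\Lambda')\Pi\big)+o(1).\tag{11}$$

Their coefficients are bounded and Lipschitz in the first $T$ moments of $\Lambda'$, uniformly in $n$. Pass to a subsequence along which $q_{n,\Lambda}\to q$.

**Step 6: The two bounds.** Fix $|u|\le R$ and $\delta\in(0,1/2)$. Form $\Lambda'$ by replacing $2\lfloor\delta n\rfloor$ diagonal entries of $\Lambda$ with blocks $M_u$. Let $\Pi$ consist of blocks $M_{e^{i\phi}}$ on these coordinates and zeros elsewhere.

By (10), the left side of (11) is at most $2\delta K$. The right side is $2\delta\operatorname{Re}(e^{i\phi}q_{n,\Lambda'}(u))+o(1)$. The moments of $\Lambda'$ differ from those of $\Lambda$ by $O(\delta)$. Let $n\to\infty$ and then $\delta\to0$. Since $\phi$ is arbitrary, $|q(u)|\le K$.

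Next put $\mathcal E=O^\top\mathcal N_G(z)-X$. Gaussian integration by parts gives

$$\mathbb E[\mathcal E_iX_i]=(1-\Lambda_{ii})\,\mathbb E\big[(O^\top\nabla\mathcal N_G(z)\,O)_{ii}\big]-1.$$

Average this over the indices with $\Lambda_{ii}=u$. Apply Steps 3 and 4, and then (11) with $\Lambda'=\Lambda$ and $\Pi$ the projection onto those indices. The average tends to $(1-u)q(u)-1$. Since $(\mathbb E[\mathcal E_iX_i])^2\le\mathbb E\mathcal E_i^2$, Jensen's inequality and (8) give (7). ∎

### C. Proof of Theorem 3

Put $w=u^2/R^2$, $a=c^2/R^2$ and $w_0=1/R^2$. We use standard facts about subharmonic functions (Ransford 1995).

**Step 1: An explicit potential.** The map (6) sends $\mathbb C\setminus(-\infty,0]$ conformally onto the Riemann sphere minus the arc

$$\Gamma=\Big\{e^{i\phi}:\ |\tan(\phi/2)|\ge\frac{2\sqrt b}{1-b}\Big\},$$

which is centered at $-1$. It sends $[b,d]$ to $[0,a]$, the point $1/b$ to $\infty$, and the circle $|\xi|=1$ to the rest of the unit circle.

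In the upper half-plane, define

$$V=\operatorname{Re}\int_d^\xi H(s)\,ds$$

with principal square roots, and extend it by $V(\bar\xi)=V(\xi)$. The function $H$ is imaginary on $(b,d)$ and on $(-\infty,0)$, negative on $(0,b)$, and real on $(d,\infty)$. It has residue $-1$ at $1/b$ and is $O(|s|^{-3/2})$ at infinity.

As a function of $w$, the function $V$ is therefore continuous on $\mathbb C$ and harmonic off $[0,a]\cup\Gamma$. It satisfies

$$V=0\text{ on }[0,a],\qquad V=k\text{ on }\Gamma,\qquad V(w_0)=\ell,\qquad V=\log|w|+O(1)\text{ at }\infty.$$

*$V$ is subharmonic.* The minimum principle gives $V\ge0$, which settles the points of $[0,a]$.

For $s>1$, the boundary points $\xi=-s+i0$ and $\xi=-1/s+i0$ are the two sides of one point of $\Gamma$. The value of $|dw/d\log\xi|$ is the same at both. Up to a common positive factor, the derivatives of $V$ pointing away from $\Gamma$ are

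$$\frac{1}{(1+bs)\sqrt{(s+b)(s+d)}}\qquad\text{and}\qquad-\frac{1}{(s+b)\sqrt{(1+bs)(1+ds)}}.$$

Their sum is positive, because

$$(s+b)(1+ds)-(1+bs)(s+d)=(d-b)(s^2-1)>0.$$

The endpoints and midpoint of $\Gamma$ are removable, since $V$ is continuous.

*$V\le k$ on the unit disc.* For $\xi=e^{i\vartheta}$ with $0<\vartheta<\pi$, put $\kappa_x=-\arg(1-x\xi)$. For $x\in(0,1]$ this lies in $(0,\pi/2)$ and increases with $x$. Also $\arg(\xi-x)=\vartheta+\kappa_x$. Adding arguments gives $\arg(i\xi H(\xi))=\frac\pi2-\frac12(\kappa_d-\kappa_b)$, so

$$\frac{dV}{d\vartheta}=|H(\xi)|\,\sin\frac{\kappa_d-\kappa_b}{2}>0.\tag{12}$$

Thus $V$ increases to $k$ along the unit circle from $w=1$ to $\Gamma$. The maximum principle gives $V\le k$ inside. When $R=1$, (12) also gives $\ell<k$.

**Step 2: A lower bound for polynomials.** Let $\deg p\le N$ and $p(1)=1$. Remove from the sphere the interval $[-c,c]$ and the two arcs that are preimages of $\Gamma$. On the remaining domain, $\log|p(u)|-\frac N2V(u^2/R^2)$ is subharmonic and bounded above.

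Let $\sigma\in(0,1)$ be the harmonic measure of $[-c,c]$ at $u=1$. The maximum principle gives

$$\sigma\log\|p\|_{\mathrm{int}}+(1-\sigma)\log\|p\|_{\mathrm{disc}}\ \ge\ \frac N2\big(-\sigma\ell+(1-\sigma)(k-\ell)\big).$$

So whenever $k(b)\ge\ell(b)$, every sequence as in part (b) satisfies

$$\liminf\|p_N\|_{\mathrm{int}}^{1/N}\ge e^{-\ell(b)/2}.\tag{13}$$

**Step 3: Matching polynomials.** By the Riesz representation, $V$ is a constant plus the logarithmic potential of a probability measure on $[0,a]\cup\Gamma$. This measure is invariant under conjugation. Approximate it weakly by the normalized zero-counting measures of real polynomials $Z_j$ of even degree $j$, with zeros in the same set.

Put $v_j=\frac1j\log|Z_j/Z_j(w_0)|$. Off $[0,a]\cup\Gamma$, the functions $v_j$ and all their derivatives converge locally uniformly to those of $V-\ell$. By Hartogs' lemma and the continuity of $V$, we also have $v_j\le V-\ell+o(1)$ uniformly on compact sets.

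For $\alpha>0$, define

$$p(u)=\frac{Z_j(w)}{Z_j(w_0)}\Big(\frac{1+w}{1+w_0}\Big)^{\lceil\alpha j\rceil}.\tag{14}$$

It has $p(1)=1$ and degree $N=2(j+\lceil\alpha j\rceil)$. As $j\to\infty$,

$$\|p\|_{\mathrm{int}}^{1/N}\le e^{-\ell/(2(1+\alpha))}+o(1).\tag{15}$$

In each of the three cases below, we prove the inequality in (b) for the value claimed in (a). We also exhibit admissible polynomials that approach this value. Applying the inequality to powers of an admissible polynomial then identifies the value with $\rho_\star$.

**Step 4: The case $R=1$.** Here $\xi_0=1$. Let $b\to0$. By (6),

$$d/b\to\Theta:=\Big(\frac{1+a}{1-a}\Big)^2.$$

The constant factor in $H$ is asymptotic to $\sqrt b$. Substitute $s=d+bt$ in the integral for $\ell$. Dominated convergence and Gauss's integral for the AGM give

$$\ell(b)\to\int_0^\infty\frac{dt}{\sqrt{t(t+\Theta)(t+\Theta-1)}}=\frac{\pi}{\mathrm{AGM}(\sqrt\Theta,\sqrt{\Theta-1})}=\frac{\pi(1-a)}{2\,\mathrm{AGM}(1,a)}.$$

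Since $k>\ell$ for every $b$, (13) proves the lower bound.

For the upper bound, take $b$ small. Constants now depend only on $c$. On $|\xi|=1$ we have $|H|=O(\sqrt b)$ and $\kappa_d=O(b\vartheta)$. By (12), $V-\ell=O(b^{3/2}\vartheta^2)$ there. The corresponding point $w=e^{i\phi}$ satisfies

$$\tan\frac\phi2=\frac{2\sqrt b}{1-b}\sin\frac\vartheta2.$$

Hence $V(e^{i\phi})-\ell\le C\sqrt b\,\phi^2$ off $\Gamma$. The same bound holds on $\Gamma$, where $V$ is constant.

For large $j$, it follows that

$$v_j(e^{i\phi})\le2C\sqrt b\,\phi^2\qquad(|\phi|\le\pi).$$

Near $\phi=0$, this uses convergence of second derivatives and the fact that $v_j(e^{i\phi})$ is even in $\phi$ and vanishes at $0$. Elsewhere it uses Hartogs' bound.

Since $\log\cos(\phi/2)\le-\phi^2/8$, the choice $\alpha=16C\sqrt b$ makes (14) satisfy $\|p\|_{\mathrm{disc}}\le1$. Let $j\to\infty$ and then $b\to0$ in (15).

**Step 5: The case $R^2+c^2\le1$.** Let $\mathsf T_N$ be the Chebyshev polynomial, and put $\rho_0=c/(1+\sqrt{1-c^2})$. Every $p$ with $\deg p\le N$ and $p(1)=1$ satisfies

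$$\|p\|_{\mathrm{int}}\ge1/\mathsf T_N(1/c)\ge\rho_0^N.$$

Conversely, on the disc,

$$\left|\frac{\mathsf T_N(u/c)}{\mathsf T_N(1/c)}\right|\le2\Big(\frac{R+\sqrt{R^2+c^2}}{1+\sqrt{1-c^2}}\Big)^N\le2.$$

Since $R<1$, multiplication by a fixed power of $u$ makes this polynomial admissible without changing its limiting rate $\rho_0$.

**Step 6: The remaining case.** Let $\mathsf g$ be the Green function of the complement of $[0,a]$, with pole at infinity. Then

$$\mathsf g(w_0)=-2\log\rho_0,\qquad \max_{|w|=1}\mathsf g=\mathsf g(-1)=2\log\frac{R+\sqrt{R^2+c^2}}{c}.$$

The maximum principle gives $V\le\mathsf g$, and in particular $k\le\mathsf g(-1)$.

As $b\to0$, the arc $\Gamma$ fills the circle. On $|w|>1$, the bounded harmonic function $V-\log|w|$ has boundary values in $[0,k]$, equal to $k$ on $\Gamma$. Hence $k-\ell\to-\log w_0<0$.

As $b\to1$, the arc shrinks to $-1$. The difference $\mathsf g-V$ is at most $\mathsf g(-1)$ times the harmonic measure of $\Gamma$, so $V\to\mathsf g$ away from $-1$. Since $V\le k\le\mathsf g(-1)$ on the circle, $k\to\mathsf g(-1)$. Thus $k-\ell\to\mathsf g(-1)-\mathsf g(w_0)$, which is positive because $R^2+c^2>1$.

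By continuity, $k(b)=\ell(b)$ for some $b$. For any such $b$, (13) is the lower bound. For each $\alpha>0$ and large $j$, the polynomial (14) satisfies

$$\|p\|_{\mathrm{disc}}\le e^{o(j)}\Big(\frac2{1+w_0}\Big)^{\alpha j}<1.$$

Letting $j\to\infty$ and then $\alpha\to0$ in (15) completes the proof of (a) and (b).

**Step 7: The exponents.** For $R=1$, the limit $\pi/2$ follows directly from (a).

Now let $R=c\to1$. Then $a=d=1$, and $k(b)$ does not depend on $c$. Choose $b$ with $k=\ell$. We have $k=\ell\le\mathsf g(w_0)\to0$. Since $k$ is positive and continuous, with a positive limit at $b=1$, this forces $b\to0$. In that limit,

$$k\sim\pi\sqrt b,\qquad H(s)\sim\sqrt b\,\frac{1+s}{s\sqrt{s-1}},$$

the second relation holding uniformly on bounded subsets of $(1,\infty)$. Moreover,

$$\int_1^{\sec^2\phi}\frac{(1+s)\,ds}{s\sqrt{s-1}}=2(\phi+\tan\phi).$$

So $k=\ell$ implies $\xi_0\to\sec^2\phi$, where $\phi+\tan\phi=\pi/2$. By (6),

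$$\log\frac1c\sim\frac{1-c^2}{1+c^2}\sim\sqrt b\,\tan\phi\,\sin\phi.$$

Therefore $\log\rho_\star/\log c\to\pi/(2\tan\phi\sin\phi)$. Put $x=\pi/2-\phi$. Then $x=\cot x$, so $x$ maximizes $x\cos x$ on $[0,\pi/2]$. Also $\tan\phi\sin\phi=x\cos x$. The limit is thus $\omega$.

Finally, replacing $p(u)$ by $p(u^j)$ in Definition 2 gives

$$\rho_\star(c^{1/j},R^{1/j})^j\le\rho_\star(c,R).$$

Letting $j\to\infty$, with $R=1$ or $R=c$, proves the two inequalities in (c). ∎

### D. Proofs of Theorem 4 and Corollary 1

**Theorem 4(a).** Take $q$ from Theorem 2 and put $p=1-(1-u)q$. Then $\deg p\le T+1$ and $p(1)=1$. Also $\|p\|_{\mathrm{disc}}\le1+2K_T$ and $\|p\|_{\mathrm{int}}\le\varepsilon_T$. Apply Theorem 3(b).

**Theorem 4(b).** Choose an admissible polynomial $p_0$ in Definition 2 whose rate is below $\rho$. For large $j$, the polynomial $p=u\,p_0^j$, with its degree bound $N$, satisfies $\|p\|_{\mathrm{int}}<\rho^{N+1}$ and $\|p\|_{\mathrm{disc}}\le R$.

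Theorem 1 gives a depth-$N$ lattice network $\mathcal B$ that is nonexpansive for every $R$-Lipschitz layer and has $\|\tilde p\|_{\mathrm{int}}<\rho^{N+1}$. Follow it by the step $x\mapsto(x+G(x))/2$, and repeat this period of length $N+1$. The resulting scheme has the form (5). Its period map $\mathcal P$ is $\frac{1+R}2$-Lipschitz and has polynomial $\tilde p(u)(1+u)/2$.

Within one period, every iterate is Lipschitz in the starting point and in the layer, with the supremum norm on layers. The constants depend only on the scheme. Summing over periods proves the first property, and the sum is geometric when $R<1$. The second property follows from the first and from the bound on $\tilde p$.

For the third property, let $x_*$ be any fixed point of $G$. Let $X_i$ be the iterate after $i$ periods, and put $v_i=\mathcal B(X_i)$. Since $\mathcal B(x_*)=x_*$, the parallelogram law gives

$$\|X_{i+1}-x_*\|^2\le\|X_i-x_*\|^2-\tfrac14\|v_i-G(v_i)\|^2.$$

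So $(X_i)$ is bounded, $v_i-G(v_i)\to0$, and $X_{i+1}-v_i\to0$. A subsequence therefore converges to a fixed point $x_\infty$. The distance from $X_i$ to $x_\infty$ is nonincreasing, so the whole sequence converges.

Suppose that $G$ has Jacobian $A$ at $x_\infty$, with spectrum in $[-c,c]$. Then $\mathcal P$ has Jacobian $\tilde p(A)(I+A)/2$ there, whose spectral radius is below $\rho^{N+1}$. In a suitable norm, $\mathcal P$ eventually reduces the distance to $x_\infty$ by at least that factor. Iterates inside a period are at most a constant factor farther away than the iterate at its start. This proves the rate. ∎

**Corollary 1.** The ISTA layer is nonexpansive, and its fixed points form the convex set of solutions of (1). At $x_*$, no argument of the soft threshold lies at a kink. The Jacobian there is similar to $P_S(I-\tau\Xi^\top\Xi)$, where $P_S$ is the coordinate projection onto $S$.

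This matrix is block triangular. Its nonzero eigenvalues are eigenvalues of $I-\tau\Xi_S^\top\Xi_S$, so its spectrum lies in $[-c,c]$. In particular, $x_*$ is an isolated fixed point, and hence the only one.

Changing $y$ to $y'$ changes the layer by at most $\tau\|\Phi\|\|y-y'\|$ in the supremum norm. Both claims now follow from Theorem 4(b). ∎
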